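\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\bullet$ \vspace{0.25cm}}
\def\one{{\bf 1}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\LL{{\mathcal L}}
\def\II{{\mathcal I}}
\def\DD{{\mathcal D}}
\def\WW{{\mathcal W}}
\def\EE{{\mathcal E}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{ex}{Example}

\begin{document}

\title{Uniqueness for an infinite system of strongly stimulated neurons with interactions of arbitrary strength}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Yaginuma's particle system for the membrane potentials of countably many neurons. Its stationary version is known to exist and to be unique when the synaptic input of each neuron is small. We remove this restriction for all synapses between neurons that receive enough external stimulus. In particular, suppose that the firing thresholds are at most $K$ and that the stimulus rate of each neuron exceeds $24K$ times its positive maximal firing rate. Then, on every network in which each neuron has a finite input rate, there is a unique stationary process and it can be perfectly simulated. If the maximal firing rates are bounded below, it is approached exponentially fast, at a rate that does not depend on the network. The order $K$ is optimal: for $K\geq2$, uniqueness can fail at every positive ratio below $(K-1)^2/(4K)$.
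\end{abstract}

\section{Introduction}\label{intro}

A neuron accumulates membrane potential from two sources, the external stimulus and the spikes of its presynaptic neurons. The higher the potential, the more likely the neuron is to spike, and each spike brings the potential back to rest. A neuron may have thousands of presynaptic neurons. It is therefore natural to look for conditions under which a network forgets its initial state no matter how many connections it has.

We address this question for the system introduced by Yaginuma \cite{Y}, a continuous time Markovian relative of the model of Galves and L\"ocherbach \cite{GL}. The main theorem of \cite{Y} gives existence and uniqueness of the stationary process when, at each neuron, the maximal rate of incoming spikes is at most the rate of the resets that the stimulus alone guarantees. The proof uses the clan of ancestors of Ferrari, Fern\'andez and Garcia \cite{FFG}. The hypothesis is severe. If all neurons have the same rates and the targets of a spike do not depend on the potential, it fails as soon as there is one synapse.

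Later perfect simulation results for neurons with reset also rest on the extinction of a branching process of ancestors. Hodara and L\"ocherbach \cite{HL} require a weighted sum of the synaptic weights to be small. Phi, L\"ocherbach and Reynaud-Bouret \cite{PLR} work with general Kalikow decompositions. Goncalves and Gresland \cite{GG} and Goncalves and Mauffret \cite{GM} compare the rates of sure and of candidate spikes. Criteria of this kind limit the strength or the number of the connections. Papageorgiou \cite{P} goes beyond uniformly summable weights, for networks in which each neuron has finitely many ancestors. On the other side, Ferrari, Galves, Grigorescu and L\"ocherbach \cite{FGGL} prove a phase transition for neurons with threshold one and no stimulus. For two-state spin systems satisfying a sign condition, the passage from noise to ergodicity without weak interactions is studied by G{\l}uchowski and Menz \cite{GlM}.

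We prove that synapses between sufficiently stimulated neurons need no smallness condition at all. Our theorem contains that of \cite{Y}, apart from neurons with no stimulus or no spikes. When every neuron is sufficiently stimulated, the only assumption left on the network is that each input rate is finite. The stimulus we require is linear in the largest firing threshold, and a counterexample shows that this order cannot be lowered. We do not determine the best constant.

In this regime the clan of ancestors may be infinite, and we do not try to make it die out. We enclose each potential in an interval and show that the intervals shrink to points. This is a bounding chain, or envelope, in the sense of H\"aggstr\"om and Nelander \cite{HN}, Huber \cite{Hu} and Bu\v{s}i\'c, Mairesse and Marcovici \cite{BMM}. Holroyd, Marcovici and Martin \cite{HMM} used weight functions to exclude undecided sites from a stationary envelope. The mechanism here is that synaptic input plays two roles. It brings uncertainty to a neuron, but it also pushes that uncertainty above the thresholds, where it is harmless. Both effects are proportional to the input rate, which therefore cancels. Moreover, incoming uncertainty matters only if the neuron was reset recently. The loops of the network make these events dependent. We control the dependence through a hierarchy of joint moments, in a norm like the one used for the Kirkwood--Salsburg equations \cite[Chapter 4]{R}.

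Section \ref{definition} contains the model and the three main results. Section \ref{simulation} describes the bounding processes and the simulation algorithm. In Section \ref{proof14} we show that the algorithm stops and deduce existence and uniqueness. Section \ref{proof2} proves the error bounds and Section \ref{proof3} gives the counterexample.

\section{Definitions and results}\label{definition}

Let $\II$ be a countable set of neurons, $\N=\{0,1,\dots\}$ and $S=\N^\II$. Each neuron $i$ has rates $\lambda_i(k)\geq0$, $k\geq0$, and sets of targets $V^k_{i\to\cdot}\subset\II\setminus\{i\}$, $k\geq1$, which may be infinite. The map $\pi^0_i:S\to S$ adds one unit to $\xi(i)$. For $k\geq1$, the map $\pi^k_i$ does nothing if $\xi(i)<k$. If $\xi(i)\geq k$ it produces a spike: $\xi(i)$ becomes $0$ and every neuron of $V^k_{i\to\cdot}$ gains one unit. The generator of \cite{Y} acts on bounded cylinder functions by
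\begin{equation}\label{gen}
\LL f(\xi)=\sum_{i\in\II}\sum_{k\geq0}\lambda_i(k)\,[f(\pi^k_i(\xi))-f(\xi)].
\end{equation}

Put $\EE_i=\{(j,k):k\geq1,\ i\in V^k_{j\to\cdot}\}$. The maximal firing rate of $i$, and its maximal input rate from a set $G\subset\II$, are
\[
\mu_i=\sum_{k\geq1}\lambda_i(k),\qquad b_i(G)=\sum_{(j,k)\in\EE_i,\ j\in G}\lambda_j(k).
\]
We also write
\[
b_i=b_i(\II),\quad \Lambda_i=\lambda_i(0)+\mu_i+b_i,\quad \rho_i=\frac{\lambda_i(0)}{\lambda_i(0)+\mu_i},\quad a_i=\sum_{k\geq1}\lambda_i(k)\rho_i^k.
\]
The hypotheses of \cite[Theorem 1]{Y} are
\begin{equation}\label{old}
\sup_{i\in\II}\Lambda_i<\infty\qquad\hbox{and}\qquad b_i\leq a_i\ \hbox{ for all } i\in\II.
\end{equation}
Throughout the paper we assume that
\begin{equation}\label{standing}
\lambda_i(0)>0,\qquad \mu_i>0,\qquad \Lambda_i<\infty\qquad\hbox{for all } i\in\II.
\end{equation}
Under (\ref{old}), the two positivity requirements exclude only neurons with $b_i=0$. Some such requirement is needed there too, since the potential diverges when $\mu_i=0<\lambda_i(0)$.

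We realize the dynamics with independent Poisson processes on $\R$, one of rate $\lambda_i(k)$ for each pair $(i,k)$. A point $t$ of this process is a \emph{mark} $(i,k,t)$. It is a \emph{stimulus} of $i$ if $k=0$, and an \emph{attempt} of $i$ with threshold $k$ if $k\geq1$. An attempt $(j,k,t)$ with $(j,k)\in\EE_i$ is an \emph{input} of $i$. The stimuli, attempts and inputs of $i$ are the marks that \emph{concern} $i$. Their total rate is $\Lambda_i$.

A \emph{trajectory} on $\R$, or on $[\tau,\infty)$, is a right continuous $S$-valued path $(\xi_t)$ such that $\xi_t(i)$ changes only at marks concerning $i$, and $\xi_t(i)=\pi^k_j(\xi_{t-})(i)$ at each such mark $(j,k,t)$.

If $\beta=\sup_i\Lambda_i<\infty$, the expected number of chains of $n$ successive inputs in $[0,t]$ leading to a given neuron is at most $(\beta t)^n/n!$. Each initial configuration then starts exactly one trajectory, and $\xi_t(i)$ depends on finitely many initial coordinates. This is the usual graphical construction \cite{Ha} of the Markov process with generator (\ref{gen}). Its semigroup preserves the bounded functions that are continuous in the product topology.

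\begin{defin}\label{driven}
Let
\[
\theta_j=1-\frac{24\mu_j}{\lambda_j(0)}.
\]
The neuron $j$ is \emph{driven} if $\theta_j>0$ and the weights $w_j(k)=\theta_j^{\,1-k}$ satisfy
\begin{equation}\label{moment}
\sum_{k\in J}\lambda_j(k)\,w_j(k)\leq e\sum_{k\in J}\lambda_j(k)
\end{equation}
for $J=\{1,2,\dots\}$ and for each of the sets $J=\{k\geq1:i\in V^k_{j\to\cdot}\}$, $i\in\II$. Here $e$ is Euler's number.
\end{defin}

This property does not involve the inputs of $j$. Our main result is the following.

\begin{theo}\label{T1}
Assume (\ref{standing}). Suppose that there is a set $\DD\subset\II$ of driven neurons, with complement $\WW=\II\setminus\DD$, such that
\begin{enumerate}
\item for all $i\in\WW$,
\begin{equation}\label{H1}
b_i\leq a_i;
\end{equation}
\item for all $i\in\DD$,
\begin{equation}\label{H2}
b_i(\WW)\leq\lambda_i(0)/15.
\end{equation}
\end{enumerate}
Then almost surely there is exactly one trajectory $(\xi_t)_{t\in\R}$. It is a stationary process with generator (\ref{gen}), and each $\xi_0(i)$ can be perfectly simulated from finitely many marks.

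If moreover $\sup_i\Lambda_i<\infty$, the law of $\xi_0$ is the only invariant probability measure of the Markov process, and the process converges weakly to it from every initial configuration.
\end{theo}

The choice $\DD=\emptyset$ gives the theorem of \cite{Y}, including the case of equality in (\ref{old}). A driven neuron has $a_i<\mu_i<\lambda_i(0)/24$. Hence Theorem \ref{T1} applies whenever the inequalities $b_i\leq a_i$ hold \emph{after all synapses between driven neurons have been deleted}. If all neurons are driven, we take $\DD=\II$ and both conditions are void.

\begin{ex}\label{ex1}
Suppose that for each $i$ there is an integer $K_i\geq1$ such that
\begin{equation}\label{linear}
\lambda_i(k)=0\ \hbox{ for } k>K_i,\qquad \lambda_i(0)>24K_i\,\mu_i .
\end{equation}
Then $\theta_i>1-1/K_i$, so $w_i(k)\leq e$ for $k\leq K_i$ and every neuron is driven. Theorem \ref{T1} holds for every choice of the sets $V^k_{i\to\cdot}$ compatible with (\ref{standing}). Neither $K_i$ nor $b_i$ has to be bounded in $i$.
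\end{ex}

\begin{ex}
Take a directed graph with finite in-degrees and no self-loops, and let $V^k_{i\to\cdot}$ be the set of out-neighbours of $i$, for every $k$. Let $\lambda_i(k)=\lambda(k)$, where $0<\sum_{k\geq1}\lambda(k)e^{\varepsilon k}<\infty$ for some $\varepsilon>0$. By dominated convergence, all neurons are driven once $\lambda(0)$ exceeds a value that depends only on $(\lambda(k))_{k\geq1}$. Above this value Theorem \ref{T1} holds on every such graph. Condition (\ref{old}) holds only if the graph has no edges, because $a_i<\mu_i$.
\end{ex}

For $F\subset\II$, the system restricted to $F$ has the neurons of $F$ and the targets $V^k_{i\to\cdot}\cap F$. It inherits the hypotheses of Theorem \ref{T1}. Let $(\xi^{[F]}_t)$ be its stationary trajectory, built from the same marks. The next theorem bounds the errors made by truncating the network and by truncating the past. We say that there is a synapse from $j$ to $i$ if $b_i(\{j\})>0$.

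\begin{theo}\label{T2}
Assume (\ref{standing}) and that all neurons are driven. Let $i\in\II$ and $\alpha=19/20$.
\begin{enumerate}
\item If $F$ contains $i$ and every neuron from which $i$ can be reached through at most $n$ synapses, then
\[
P\big(\xi_0(i)\neq\xi^{[F]}_0(i)\big)\leq3\,\frac{\Lambda_i}{\mu_i}\,\alpha^n.
\]
\item Suppose that $\mu_*=\inf_j\mu_j>0$ and let $t\geq0$. Outside an event of probability at most
\[
7\,\frac{\Lambda_i}{\mu_*}\,e^{-\mu_*t/2},
\]
every trajectory $\zeta$ on $[0,\infty)$ satisfies $\zeta_t(i)=\xi_t(i)$.
\end{enumerate}
\end{theo}

The two exponential rates do not depend on the network. The second is optimal up to a factor $2$, since with probability $e^{-\mu_it}$ neuron $i$ makes no attempt in $[0,t]$.

Our last result shows that (\ref{linear}) has the right order.

\begin{theo}\label{T3}
Let $K\geq2$ and $0<\lambda<(K-1)^2/(4K)$. There is a system on a tree of bounded degree, with the same rates at all neurons and with
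\[
\lambda_i(0)=\lambda,\qquad\mu_i=1,\qquad\lambda_i(k)=0\ \hbox{ for } k>K,
\]
which has at least two invariant probability measures.
\end{theo}

Consider all systems with thresholds at most $K$ that satisfy (\ref{standing}) and $\sup_i\Lambda_i<\infty$. Let $c_K$ be the infimum of the numbers $c$ such that $\inf_i\lambda_i(0)/\mu_i\geq c$ forces uniqueness of the invariant measure in this class. Theorems \ref{T1} and \ref{T3} give
\[
\frac{(K-1)^2}{4K}\leq c_K\leq24K,\qquad K\geq2.
\]

\section{Perfect simulation}\label{simulation}

The simulation alternates two stages. Going backward, we reveal one more generation of the marks that may influence the target neuron. Going forward, we compute the bounds on the potentials that these marks imply. We stop when the two bounds at the target agree. The construction uses only (\ref{standing}).

\subsection{Bounding procedure}\label{bounding}

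Let $\ell_i(t)$ be the number of stimuli of $i$ since its last attempt, up to and including time $t$. An attempt $(i,k,t)$ with $\ell_i(t-)\geq k$ is a \emph{renewal} of $i$. As observed in \cite{Y}, it produces a spike whatever the other neurons do. Successive attempts of $i$ are renewals independently with probability $a_i/\mu_i>0$. We work on the almost sure event that every neuron has renewals arbitrarily far in the past, that the marks concerning each neuron are locally finite, and that no two marks are simultaneous.

We define right continuous processes $(L^n_i,U^n_i)$ by induction on the \emph{level} $n$, starting from $(L^0_i,U^0_i)=(\ell_i,\infty)$. At level $n$, an attempt $(j,k,t)$ is \emph{accepted} if $L^n_j(t-)\geq k$, \emph{rejected} if $U^n_j(t-)<k$, and \emph{undecided} otherwise. The pair $(L,U)=(L^{n+1}_i,U^{n+1}_i)$ equals $(0,0)$ at each renewal of $i$ and evolves by the following rules.
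\begin{itemize}
\item[(R1)] At a stimulus of $i$, or an input accepted at level $n$, it becomes $(L+1,U+1)$.
\item[(R2)] At an input undecided at level $n$ it becomes $(L,U+1)$. A rejected input has no effect.
\item[(R3)] At an attempt of $i$ with threshold $k$ it becomes $(0,0)$ if $L\geq k$, becomes $(0,k-1)$ if $L<k\leq U$, and is unchanged if $U<k$.
\end{itemize}

Given $(i,t)$, let $r$ be the last renewal of $i$ strictly before $t$, and $r'$ the attempt of $i$ that precedes $r$. The \emph{window} of $(i,t)$ is $[r',t)$. The \emph{parents} of $(i,t)$ are the pairs $(j,s)$ such that $r<s<t$ and some $(j,k,s)$ is an input of $i$. Iterating, we get the generations of \emph{ancestors} of $(i,t)$, with $(i,t)$ itself as generation $0$. Each generation is finite.

\begin{prop}\label{P1}
\begin{enumerate}
\item For all $i$ and $n$,
\begin{equation}\label{nested}
\ell_i\leq L^n_i\leq L^{n+1}_i\leq U^{n+1}_i\leq U^n_i.
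\end{equation}
\item On each bounded time interval, $(L^n_i,U^n_i)$ is eventually constant in $n$. The limit $(L^\infty_i,U^\infty_i)$ obeys (R1)--(R3) with $n=n+1=\infty$.
\item For finite $n$, the pair $(L^n_i,U^n_i)(t-)$ is determined by the marks concerning the ancestors of $(i,t)$ of generations $0,\dots,n$, within their windows. Every trajectory $\zeta$ whose time interval contains these windows satisfies
\[
L^n_i(t-)\leq\zeta_{t-}(i)\leq U^n_i(t-).
\]
The same holds for a trajectory of the system restricted to $F$, if the neurons of all these ancestors belong to $F$.
\end{enumerate}
\end{prop}

\begin{proof}
Stimuli increase both $\ell_i$ and $L^n_i$, inputs do not decrease $L^n_i$, and attempts of $i$ set $\ell_i$ to $0$. Thus $\ell_i\leq L^n_i$. In particular (R3) gives $(0,0)$ at renewals, and the intervals of level $1$ lie in those of level $0$.

Rule (R3) replaces $[L,U]$ by the smallest integer interval containing its image under $x\mapsto x\one\{x<k\}$. Rules (R1) and (R2) add to $[L,U]$ the set of possible increments, namely $\{1\}$, $\{0,1\}$ or $\{0\}$. These operations are monotone for inclusion, so (\ref{nested}) follows by induction.

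The bounds are integers, $U^1_i$ is finite, and they change only at marks concerning $i$. Hence they stabilize on bounded intervals. So does the status of each attempt, which proves the second part.

For the third part, a trajectory defined on the window of $(i,t)$ vanishes at $i$ at time $r$, and is at least $\ell_i$ afterwards. This settles $n=0$. If the claim holds at level $n$ for the parents, then in $(r,t)$ the accepted inputs are spikes of $\zeta$ and the rejected ones are not. The rules therefore keep $\zeta(i)$ in the interval of level $n+1$.
\end{proof}

\subsection{Algorithm}

The algorithm below returns $\xi_0(i)$. Marks are generated only when needed, and a portion of a Poisson process that has been generated is never sampled again.

\vspace{5pt}
\begin{tabular}{l}
\textbf{Algorithm 1} Backward exploration and forward bounds\\
\hline
\end{tabular}
\begin{enumerate}
\item \textbf{Input:} $i\in\II$. Set $n\leftarrow0$.
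\item For each ancestor $(j,s)$ of $(i,0)$ of generation $n$, reveal the marks concerning $j$, backward from $s$, until its window is complete.
\item Give the ancestors of generation $n$ their bounds of level $0$.
\item \textbf{For} $m=1,\dots,n$, compute by (R1)--(R3) the bounds of level $m$ for the ancestors of generation $n-m$.
\item \textbf{If} $L^n_i(0)=U^n_i(0)$, \textbf{return} this value. \textbf{Else} set $n\leftarrow n+1$ and go to step 2.
\end{enumerate}

Each round uses finitely many marks. The index of the last round is
\[
N^{(i)}_{STOP}=\inf\{n\geq0:L^n_i(0)=U^n_i(0)\}.
\]
Unlike the variable of the same name in \cite{Y}, it counts generations and not marks.

\begin{theo}\label{T4}
Under the hypotheses of Theorem \ref{T1}, $N^{(i)}_{STOP}<\infty$ almost surely for every $i\in\II$. If all neurons are driven, then with $\alpha=19/20$,
\begin{equation}\label{tail}
P\big(N^{(i)}_{STOP}>n\big)\leq3\,\frac{\Lambda_i}{\mu_i}\,\alpha^n.
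\end{equation}
\end{theo}

\section{Proof of Theorems \ref{T1} and \ref{T4}}\label{proof14}

Theorem \ref{T1} will follow quickly from Theorem \ref{T4}, so we begin with the latter.

\subsection{Proof of Theorem \ref{T4}}

For $n\in\N\cup\{\infty\}$, $k\geq1$, $j\in\DD$ and finite $A\subset\DD$, define the processes
\[
\chi^n_{i,k}=\one\{L^n_i<k\leq U^n_i\},\qquad g_j=\theta_j^{\,\ell_j},\qquad g_A=\prod_{j\in A}g_j.
\]
Thus $\chi^n_{i,k}=1$ when an attempt of $i$ with threshold $k$ would be undecided. The variable $g_j$ detects a recent attempt of $j$. By (\ref{nested}), at every level,
\begin{equation}\label{low}
\one\{L^n_j<k\}\leq\one\{\ell_j<k\}\leq w_j(k)\,g_j.
\end{equation}
The weights $w_j(k)$ are at least $1$ and increase with $k$. Summing a geometric series gives
\begin{equation}\label{geom}
k\leq\sum_{x=1}^kw_j(x)\leq\frac{w_j(k)}{1-\theta_j}=\frac{\lambda_j(0)}{24\mu_j}\,w_j(k).
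\end{equation}

In this section we write $\av{X}=\E X(0)$. Set $z=1/10$ and
\begin{equation}\label{norm}
M_n=\sup\left\{\frac{\av{\chi^n_{i,k}\,g_A}}{w_i(k)\,z^{|A|}}:\ i\in\DD,\ k\geq1,\ A\subset\DD\setminus\{i\}\hbox{ finite}\right\},
\end{equation}
with $M_n=0$ if $\DD=\emptyset$. The variables $\ell_j(0)$ are independent, with $P(\ell_j(0)\geq x)=\rho_j^x$. Hence $\av{g_j}=(1-\rho_j)/(1-\rho_j\theta_j)=1/25$ and $\av{g_A}=25^{-|A|}$. In particular $M_n\leq1$.

Let $H$ be a bounded function of $(L^{n+1}_i,U^{n+1}_i)$ and of finitely many $\ell_j$. Its \emph{drift} $\Gamma H(t)$ is the sum over $(j,l)$ of $\lambda_j(l)$ times the jump that a mark of type $(j,l)$ would cause to $H$ in the state at time $t$. The types that contribute have finite total rate, and all our processes are adapted to the marks. The compensation formula gives
\begin{equation}\label{dynkin}
\E H(t)-\E H(s)=\int_s^t\E\,\Gamma H(r)\,dr.
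\end{equation}
The construction commutes with time shifts, so $\av{\Gamma H}=0$. We nevertheless keep this term in Lemmas \ref{L1} and \ref{L3}, because they will be used with another average in Section \ref{proof2}.

The first lemma is the main estimate.

\begin{lem}\label{L1}
Assume (\ref{H2}) and let $n\in\N\cup\{\infty\}$. Suppose that
\begin{equation}\label{weak}
\av{\chi^n_{j,l}\,g_A}\leq6M_nz^{|A|}\qquad\hbox{for all } j\in\WW,\ l\geq1 \hbox{ and finite } A\subset\DD.
\end{equation}
Let $i\in\DD$, $k\geq1$, and let $A\subset\DD\setminus\{i\}$ be finite. Then there are a number $Q\geq\lambda_i(0)$ and a function $H$ as above, with $0\leq H\leq g_A\sum_{x=1}^k\chi^{n+1}_{i,x}$, such that
\begin{equation}\label{key}
Q\,\av{\chi^{n+1}_{i,k}\,g_A}+\av{\Gamma H}\leq\alpha\,Q\,M_n\,w_i(k)\,z^{|A|}.
\end{equation}
\end{lem}

\begin{proof}
Write $\chi_x=\chi^{n+1}_{i,x}$. By (\ref{nested}), $\chi_x\leq\chi^n_{i,x}$. Put
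\[
B=b_i(\DD\setminus A),\qquad B'=b_i(\WW),\qquad D=25\sum_{j\in A}\mu_j,
\]
\[
R=\lambda_i(0)+B+B',\qquad Q=\lambda_i(0)+B+D,\qquad q=\frac R{R+D}.
\]
We take
\[
H=f\,g_A,\qquad f=\sum_{x=1}^kq^{k-x}\chi_x.
\]

Rule (R1) replaces $\chi_x$ by $\chi_{x-1}$, where $\chi_0=0$. It therefore replaces $f$ by
\[
f^+=\sum_{x=1}^{k-1}q^{k-1-x}\chi_x=\frac{f-\chi_k}q=f+\Delta-\chi_k,\qquad\hbox{where }\ \Delta=\frac DR\,(f-\chi_k)\geq0.
\]
An undecided input changes only $\chi_{U+1}$, where $U=U^{n+1}_i$. It increases $f$ by at most $\one\{U<k\}$, and this is at most $w_i(k)g_i$ by (\ref{low}).

We now bound the contribution of each type of mark to $\Gamma H$. Since $i\notin A$, the factor $g_A$ does not change in cases (a)--(d).
\begin{itemize}
\item[(a)] The stimuli of $i$ contribute $\lambda_i(0)(\Delta-\chi_k)g_A$.

\item[(b)] Let $(j,l)\in\EE_i$ with $j\in\DD\setminus A$. By (\ref{low}), the indicator that this input is accepted lies between $1-w_j(l)g_j$ and $1$. Its contribution is at most
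\[
\lambda_j(l)\big[\Delta-\chi_k+w_j(l)\,g_j\,\chi_k+w_i(k)\,g_i\,\chi^n_{j,l}\big]g_A.
\]

\item[(c)] A type $(j,l)\in\EE_i$ with $j\in\WW$ contributes at most $\lambda_j(l)[\Delta+\chi^n_{j,l}]g_A$.

\item[(d)] An attempt of $i$ with threshold $l$ can increase $f$ only if $\chi_l=1$. Since $0\leq f\leq k$, it contributes at most $\lambda_i(l)\,k\,\chi_l\,g_A$.

\item[(e)] The stimuli of $j\in A$ contribute $\lambda_j(0)(\theta_j-1)H=-24\mu_jH$.

\item[(f)] An attempt of $j\in A$ with threshold $l$ replaces $g_A$ by $g_{A\setminus\{j\}}$. It may or may not be an input of $i$. Both $f$ and $f^+$ are at most $\chi_k+f^+$, so in either case it contributes at most
\[
\lambda_j(l)\big[\chi_k+f^++w_i(k)\,g_i\,\chi^n_{j,l}\big]g_{A\setminus\{j\}}-\lambda_j(l)H.
\]
\end{itemize}
No other mark changes $H$. By the choice of $q$,
\[
R\Delta-(\lambda_i(0)+B)\chi_k-Df=-Q\chi_k.
\]
Adding (a)--(f), we obtain $\Gamma H+Q\chi_kg_A\leq X_1+X_2+X_3+X_4+X_5$, where
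\begin{align*}
X_1&=\sum_{(j,l)\in\EE_i,\ j\in\DD\setminus A}\lambda_j(l)\big[w_j(l)\,\chi_k\,g_{A\cup\{j\}}+w_i(k)\,\chi^n_{j,l}\,g_{A\cup\{i\}}\big],\\
X_2&=\sum_{(j,l)\in\EE_i,\ j\in\WW}\lambda_j(l)\,\chi^n_{j,l}\,g_A,\\
X_3&=k\sum_{l\geq1}\lambda_i(l)\,\chi_l\,g_A,\\
X_4&=\sum_{j\in A}\mu_j\,(\chi_k+f^+)\,g_{A\setminus\{j\}},\\
X_5&=w_i(k)\sum_{j\in A}\sum_{l\geq1}\lambda_j(l)\,\chi^n_{j,l}\,g_{(A\setminus\{j\})\cup\{i\}}.
\end{align*}

In every product above, the neuron carrying $\chi$ is outside the set indexing $g$. We may thus apply (\ref{norm}), or (\ref{weak}) for $X_2$. Let $m=M_nw_i(k)z^{|A|}$. Using (\ref{moment}), and also (\ref{geom}) for $X_3$, we get
\[
\av{X_1}\leq2ezB\,m,\qquad\av{X_2}\leq6B'm,\qquad\av{X_3}\leq\frac{e\lambda_i(0)}{24}\,m,\qquad\av{X_5}\leq\frac{eD}{25}\,m.
\]
If $A=\emptyset$, then $X_4=0$. Otherwise the coefficients of the $\chi_x$ in $\chi_k+f^+$ add up to at most $1+1/(1-q)=(R+2D)/D$. As $w_i(x)\leq w_i(k)$ for $x\leq k$, in both cases
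\[
\av{X_4}\leq\frac{R+2D}{25z}\,m=\frac25\,(R+2D)\,m.
\]
The left side of (\ref{key}) is therefore at most $m$ times
\[
\Big(\frac25+\frac e5\Big)B+\Big(\frac45+\frac e{25}\Big)D+\Big(\frac25+\frac e{24}\Big)\lambda_i(0)+\frac{32}5B'.
\]
By (\ref{H2}), this is at most $0.944\,B+0.909\,D+0.940\,\lambda_i(0)\leq\alpha Q$.
\end{proof}

The second lemma verifies (\ref{weak}) at level $\infty$. Its proof adapts the backward sketch process of \cite{Y}. We attach a counter to each neuron, so that renewals are recognized without looking ahead, and we stop the exploration at the neurons of $\DD$.

\begin{lem}\label{L2}
Assume (\ref{H1}). For $i\in\WW$ and finite $A\subset\DD$,
\[
\av{\one\{L^\infty_i\neq U^\infty_i\}\,g_A}\leq2e\,M_\infty\,z^{|A|}.
\]
\end{lem}

\begin{proof}
We omit the superscript $\infty$.

\emph{The backward process.} We define counters $c_s:\WW\to\N\cup\{\infty\}$, $s\geq0$, with finite support $C_s$. Initially $c_0(i)=\infty$ and the other counters are $0$. We read the marks backward from time $0$. When the support is $C$, the mark $(j,k,-s)$ acts as follows.
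\begin{itemize}
\item If $j\in C$ and $k=0$, then $c(j)$ decreases by one, with $\infty-1=\infty$.
\item If $j\in C$ and $k\geq1$, then $c(j)$ becomes $k$.
\item If $j\in\WW\setminus C$ and the mark is an input of a neuron of $C$, then $c(j)$ becomes $\infty$. We call this an \emph{entrance}.
\item If $j\in\DD$ and the mark is an input of a neuron of $C$, the counters do not change. We call this an \emph{exit}.
\end{itemize}
Other marks are ignored. Let $\Phi_s=\sum_{j\in C_s}(1-\rho_j^{c_s(j)})$. If $j$ has counter $c\geq1$, its own marks contribute to the drift of $\Phi$ the amount
\[
\lambda_j(0)(\rho_j^c-\rho_j^{c-1})+\sum_{k\geq1}\lambda_j(k)(\rho_j^c-\rho_j^k)=-a_j.
\]
Each entrance increases $\Phi$ by exactly $1$. By (\ref{H1}), the drift of $\Phi$ is at most
\begin{equation}\label{driftPhi}
\sum_{u\in C}\big(b_u(\WW)-a_u\big)\leq-\sum_{u\in C}b_u(\DD)\leq0.
\end{equation}
Observed at the successive marks of the first three kinds, $\Phi$ is thus a nonnegative supermartingale, and it converges. So there are finitely many entrances, finitely many neurons are visited, and there is no explosion. After the last entrance, each remaining neuron leaves the support at the latest when one of its renewals and the stimuli preceding it have been read. Hence $C_s=\emptyset$ for large $s$.

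\emph{A disagreement requires an undecided exit.} Call $u\in C_s$ a \emph{witness} at $s$ if $L_u\neq U_u$ and $\ell_u<c_s(u)$ just before time $-s$. If $L_i(0)\neq U_i(0)$, then $i$ is a witness at $0$. Suppose that $u$ is a witness and that we read a mark concerning $u$.

If the mark is a stimulus, both $\ell_u$ and $c(u)$ decrease by one, and $u$ remains a witness. If it is an attempt of $u$ with threshold $k$, rule (R3) shows that before the attempt we had $L_u\neq U_u$ and $\ell_u\leq L_u<k$. So $u$ remains a witness. The same is true for an accepted or rejected input, which changes neither $U_u-L_u$ nor $\ell_u$. If the mark is an undecided input of type $(j,k)$ with $j\in\WW$, then $\ell_j\leq L_j<k\leq U_j$ and the new counter of $j$ is $k$ or $\infty$. So $j$ is a witness.

The only remaining case is an undecided exit. Since eventually there is no witness,
\begin{equation}\label{exits}
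\one\{L_i(0)\neq U_i(0)\}\leq\sum_{{\rm exits}\ (j,k,-s)}\chi_{j,k}((-s)-).
\end{equation}

\emph{Counting the exits.} Let $A_s$ be the set of $j\in A$ with no attempt in $[-s,0]$. Let $G_s=\prod_{j\in A}\theta_j^{\,y_j(s)}$, where $y_j(s)$ counts the stimuli of $j$ in $[-s,0]$ that are not followed by an attempt of $j$ before time $0$. Then
\[
g_A(0)=G_s\;g_{A_s}((-s)-).
\]
Put $Z_s=G_sz^{|A_s|}$. The successive exits occur at stopping times of the filtration generated by the marks in $[-s,0]$. At an exit $(j,k,-s)$ we have $j\notin A_s$. The state just before time $-s$ is a function of the earlier marks. The strong Markov property of the reversed Poisson processes, together with (\ref{norm}) and (\ref{exits}), gives
\begin{equation}\label{count}
\av{\one\{L_i\neq U_i\}g_A}\leq M_\infty\ \E\sum_{{\rm exits}\ (j,k,-s)}w_j(k)Z_s.
\end{equation}

Consider
\[
Y_s=(1+\Phi_s)Z_s+\frac1e\sum_{{\rm exits}\ (j,k,-r),\ r\leq s}w_j(k)Z_r.
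\]
For each $j\in A_s$, the process $Z$ is multiplied by $\theta_j$ at rate $\lambda_j(0)$, and by $1/z=10$ at rate $\mu_j$. Its drift is $-15Z_s\sum_{j\in A_s}\mu_j$. The processes $Z$ and $\Phi$ have no common jumps, since they use the marks of $\DD$ and of $\WW$ respectively. By (\ref{moment}), the drift of the last term of $Y$ is at most
\[
Z_s\Big(\sum_{u\in C_s}b_u(\DD)+9\sum_{j\in A_s}\mu_j\Big),
\]
where the second sum accounts for the exits at which $Z$ itself jumps. Together with (\ref{driftPhi}), this shows that the drift of $Y$ is nonpositive. So $Y$ is a nonnegative local supermartingale, and $\E Y_s\leq Y_0=2z^{|A|}$. Letting $s\to\infty$ bounds the expectation in (\ref{count}) by $2e\,z^{|A|}$.
\end{proof}

The third lemma passes from single thresholds to the whole potential.

\begin{lem}\label{L3}
Suppose that $\DD=\II$. Let $n\in\N\cup\{\infty\}$ and $h=\one\{L^{n+1}_i\neq U^{n+1}_i\}$. Then
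\[
\mu_i\av h+\av{\Gamma h}\leq e\,\Lambda_i\,M_n.
\]
\end{lem}

\begin{proof}
Only an undecided input can increase $h$. An attempt of $i$ with threshold $k$ sets $h$ to $0$ if $L^{n+1}_i\geq k$, and $h\one\{L^{n+1}_i<k\}\leq\sum_{x=1}^k\chi^n_{i,x}$. Thus
\[
\mu_ih+\Gamma h\leq\sum_{(j,l)\in\EE_i}\lambda_j(l)\chi^n_{j,l}+\sum_{k\geq1}\lambda_i(k)\sum_{x=1}^k\chi^n_{i,x}.
\]
By (\ref{norm}), (\ref{geom}) and (\ref{moment}), the average of the right side is at most $eM_n(b_i+\lambda_i(0)/24)$.
\end{proof}

We can now prove Theorem \ref{T4}. Since $2e<6$, Lemma \ref{L2} gives (\ref{weak}) for $n=\infty$. Lemma \ref{L1}, with $\av{\Gamma H}=0$, then gives $M_\infty\leq\alpha M_\infty$. As $M_\infty\leq1$, we conclude that $M_\infty=0$. For $i\in\DD$ this says that all the $\chi^\infty_{i,k}(0)$ vanish almost surely, so that $L^\infty_i(0)=U^\infty_i(0)$. For $i\in\WW$ the same equality follows from Lemma \ref{L2} with $A=\emptyset$. By Proposition \ref{P1} the limit is reached at a finite level, which means that $N^{(i)}_{STOP}<\infty$.

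If all neurons are driven, take $\DD=\II$. Then (\ref{weak}) is void, and Lemma \ref{L1} gives $M_{n+1}\leq\alpha M_n$ for every finite $n$. Hence $M_n\leq\alpha^n$. By Lemma \ref{L3}, for $n\geq1$,
\[
P\big(N^{(i)}_{STOP}>n\big)=P\big(L^n_i(0)\neq U^n_i(0)\big)\leq e\,\frac{\Lambda_i}{\mu_i}\,\alpha^{n-1}.
\]
This implies (\ref{tail}), because $e/\alpha<3$. The case $n=0$ is trivial. \hfill$\bullet$

\subsection{Proof of Theorem \ref{T1}}

By Theorem \ref{T4} and stationarity, almost surely $L^\infty_i(t)=U^\infty_i(t)$ for all $i$ and all rational $t$. By right continuity this holds for all $t$. Call the common value $\xi_t(i)$. No attempt is undecided at level $\infty$, so (R1)--(R3) say exactly that $(\xi_t)$ is a trajectory. By Proposition \ref{P1}, every trajectory on $\R$ lies between $L^\infty$ and $U^\infty$, and hence equals $\xi$.

The process $\xi$ is stationary and adapted to the marks. By the compensation formula, $f(\xi_t)-\int_0^t\LL f(\xi_s)\,ds$ is a martingale for every bounded cylinder function $f$. Algorithm 1 returns $\xi_0(i)$ after reading finitely many marks.

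Suppose now that $\sup_i\Lambda_i<\infty$. Since $\xi_0$ is independent of the marks after time $0$, its law is invariant. Start the Markov process at time $-t$ from any configuration. By Proposition \ref{P1}, its value at $(i,0)$ is $\xi_0(i)$ as soon as $-t$ precedes all the windows used by Algorithm 1. The probability of this event tends to $1$ as $t\to\infty$. This proves convergence from every initial configuration, and therefore uniqueness of the invariant measure. \hfill$\bullet$

\section{Proof of Theorem \ref{T2}}\label{proof2}

In the first part, the neurons of all ancestors of $(i,0)$ of generations $0,\dots,n$ belong to $F$. By Proposition \ref{P1}, both $\xi_0(i)$ and $\xi^{[F]}_0(i)$ lie in $[L^n_i(0),U^n_i(0)]$. The bound follows from (\ref{tail}).

For the second part, we start the construction of Section \ref{bounding} at a finite time $\tau$. We put $\ell_j(\tau)=0$ and $(L^n_j,U^n_j)(\tau)=(0,\infty)$ for all $j$ and $n$, and use only the later marks. As in Proposition \ref{P1}, the levels satisfy (\ref{nested}) and stabilize. Here, for $n\geq1$, the bound $U^n_j$ is infinite until the first attempt of $j$ and finite afterwards. The limit obeys (R1)--(R3) and encloses every trajectory on $[\tau,\infty)$.

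By induction on the level and monotonicity of the rules, the intervals at a given time shrink as $\tau$ decreases. Take $\tau=0$ and $h=\one\{L^\infty_i\neq U^\infty_i\}$. By shift invariance, $\E h(t)$ is then nonincreasing in $t$. It suffices to bound this function.

Let $\gamma=\mu_*/2$ and $t_0=1/(8\mu_*)$. The function $y(t)=\E g_j(t)$ solves $y'=\mu_j-25\mu_jy$ with $y(0)=1$. For $t\geq t_0$ we have $y(t)\leq1/25+e^{-25/8}<z$. By independence,
\begin{equation}\label{burn}
\E g_A(t)\leq z^{|A|},\qquad t\geq t_0.
\end{equation}
Fix $T>t_0$ and use the new average
\[
\av X=\int_{t_0}^Te^{\gamma(t-t_0)}\,\E X(t)\,dt.
\]
Let $M$ be the corresponding supremum (\ref{norm}), with $\DD=\II$ and $n=\infty$. It is finite by (\ref{burn}). Lemmas \ref{L1} and \ref{L3} remain valid, since their proofs only integrate pointwise inequalities that follow from (R1)--(R3) and (\ref{nested}). For $H\geq0$, integration by parts in (\ref{dynkin}) gives
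\begin{equation}\label{parts}
-\av{\Gamma H}\leq\E H(t_0)+\gamma\av H.
\end{equation}

Let $H$ and $Q$ be given by Lemma \ref{L1} for a triple $(j,k,A)$. By (\ref{burn}), (\ref{norm}) and (\ref{geom}),
\[
\E H(t_0)+\gamma\av H\leq(1+\gamma M)\,z^{|A|}\sum_{x=1}^kw_j(x)\leq\frac{1+\gamma M}{24\mu_*}\,Q\,w_j(k)\,z^{|A|}.
\]
We insert this in (\ref{key}) and take the supremum, to get
\[
M\leq\frac{19}{20}M+\frac1{24\mu_*}+\frac M{48},\qquad\hbox{that is,}\qquad M\leq\frac{10}{7\mu_*}.
\]
Since $\mu_i-\gamma\geq\gamma$, Lemma \ref{L3} and (\ref{parts}) give
\[
\gamma\av h\leq1+e\Lambda_iM\leq5\Lambda_i/\mu_*.
\]
By monotonicity, $\gamma\av h\geq(e^{\gamma(T-t_0)}-1)\,\E h(T)$. Therefore
\[
\E h(T)\leq6\,\frac{\Lambda_i}{\mu_*}\,e^{-\gamma(T-t_0)}\leq7\,\frac{\Lambda_i}{\mu_*}\,e^{-\gamma T},
\]
because $\gamma t_0=1/16$. For $T\leq t_0$ the last bound exceeds $1$. \hfill$\bullet$

\section{Proof of Theorem \ref{T3}}\label{proof3}

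The example uses the classical bistability of an excitatory population with an S-shaped response \cite{WC}. On a tree the inputs of a neuron are independent, and this lets us control the approximation by a mean field at all times.

\emph{Choice of the parameters.} Let $T$ be an exponential variable of mean $1$. The probability that an independent Poisson process of rate $r$ has at least $K$ points in $[0,T]$ is
\[
\varphi(r)=\Big(\frac r{1+r}\Big)^K.
\]
For $r>\lambda$ put $\psi(r)=(r-\lambda)/\varphi(r)$. Then
\[
\frac{\psi'(r)}{\psi(r)}=\frac{r^2-(K-1)r+K\lambda}{(r-\lambda)\,r\,(1+r)}.
\]
The point $r=(K-1)/2$ is larger than $\lambda$, and by the hypothesis on $\lambda$ the numerator is negative there. So there are $\lambda<r_1<r_2$ and $b>0$ with $\psi(r_2)<b<\psi(r_1)$. With $p_m=(r_m-\lambda)/b$, $m=1,2$, this reads
\[
\varphi(r_1)<p_1<p_2<\varphi(r_2).
\]
Choose an integer $d>b$ so large that $\varepsilon=(b+4b^2)/d$ satisfies
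\begin{equation}\label{gap}
\varphi(r_1)+\varepsilon<p_1,\qquad\varphi(r_2)-\varepsilon>p_2.
\end{equation}

Let $\II$ be the rooted tree in which every vertex has $d$ children. Put $\delta=b/d$ and
\[
\lambda_i(0)=\lambda,\qquad\lambda_i(1)=1-\delta,\qquad\lambda_i(K)=\delta,
\]
the other rates being $0$. If $j$ is a child of $i$, let $V^K_{j\to\cdot}=\{i\}$. All other sets of targets are empty. Then $\mu_i=1$ and $\Lambda_i=\lambda+1+b$.

\emph{Poisson approximation.} Start the process with all potentials equal to $x\in\{0,K\}$. The potential of $i$ depends only on the marks of the subtree rooted at $i$. Hence $p(t)=P(\xi_t(i)\geq K)$ does not depend on $i$. Moreover, the spike trains of the children of $i$ are independent of each other and of the stimuli and attempts of $i$. The function $p$ is continuous because $\Lambda_i<\infty$.

Fix $t$, and let $t-T$ be the last attempt of $i$ before $t$ in the two-sided Poisson processes. Then $T$ is exponential of mean $1$. With probability $1-\delta$ this attempt has threshold $1$, and such an attempt always leaves the potential at $0$. In that case
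\[
\xi_t(i)=x\one\{T>t\}+X,
\]
where $X$ counts the stimuli of $i$ and the spikes of threshold $K$ of its children in $I=((t-T)^+,t]$.

Condition on $T$. The number $N$ of spikes contributed by one child has mean $\delta\int_Ip(s)\,ds$, and is bounded by a Poisson variable of mean $\delta T$. With $v=P(N\geq1)\leq\delta T$, we have
\[
P(N\geq2)\leq\E N-v\leq\tfrac12\E[N(N-1)]\leq\tfrac12\delta^2T^2.
\]
Compare $N$ successively with a Bernoulli variable of mean $v$, a Poisson variable of mean $v$, and a Poisson variable of mean $\E N$. The total variation distances are at most $P(N\geq2)$, $v^2$ and $\E N-v$. Their sum is at most $2\delta^2T^2$. We add over the $d$ children and use $\E T^2=2$, to obtain
\begin{equation}\label{approx}
\big|\,p(t)-P\big(x\one\{T>t\}+X'\geq K\big)\big|\leq\delta+4d\delta^2=\varepsilon,
\end{equation}
where, given $T$, the variable $X'$ is Poisson of mean $\int_I(\lambda+bp(s))\,ds$.

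\emph{Two regimes.} Let $x=0$, so that $p(0)=0$. Suppose that $p$ reaches $p_1$ for the first time at $t$. Then the conditional mean of $X'$ is at most $r_1T$. By (\ref{approx}) and (\ref{gap}), $p(t)\leq\varphi(r_1)+\varepsilon<p_1$, a contradiction. Thus $p(t)<p_1$ for all $t$.

Let $x=K$, so that $p(0)=1$. Suppose that $p$ reaches $p_2$ for the first time at $t$. On $\{T\leq t\}$ the conditional mean of $X'$ is at least $r_2T$, and on $\{T>t\}$ the event in (\ref{approx}) is certain. So $p(t)\geq\varphi(r_2)-\varepsilon>p_2$, again a contradiction. Thus $p(t)>p_2$ for all $t$.

\emph{Invariant measures.} In both cases $\xi_t(i)$ is at most $K$ plus the number of marks concerning $i$ since its last attempt of threshold $1$. The law of this bound does not depend on $t$, so the laws of $\xi_t$ are tight in $S$. The semigroup preserves bounded continuous functions. By the Krylov--Bogolyubov argument, every limit point of the time averages of these laws is invariant. The set $\{\xi(i)\geq K\}$ is open and closed, so we obtain invariant probability measures $\nu_1$ and $\nu_2$ with
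\[
\nu_1(\xi(i)\geq K)\leq p_1<p_2\leq\nu_2(\xi(i)\geq K).
\]
They are distinct, which proves the theorem. \hfill$\bullet$

\end{document}
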